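# A confidence band for quantiles of individual treatment effects that nearly dominates every monotone procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Li (2024) obtain a finite-sample confidence band for all quantiles of individual treatment effects by pooling two rank-based prediction bands, one for each arm. The band depends on a statistic chosen in advance, and pooling can lose information whichever statistic is chosen. We construct a band that has simultaneous coverage at least $1-\alpha$, needs no tuning, and satisfies a finite-sample oracle inequality. On every data set, it is at least as tight as every monotone confidence limit whose error level $\alpha'$ satisfies $n^{C/\sqrt\epsilon}(\alpha')^{1-\epsilon}\le\alpha$ for some $\epsilon\in(0,1)$. The competitor need only be valid for one quantile, and it may be selected after seeing the data. The competitors include all rank score procedures, their combinations, and the recent Kolmogorov–Smirnov band. We prove that the factor $n^{C/\sqrt\epsilon}$ is optimal up to the value of $C$. The band is asymptotically sharp, counts rare large effects consistently, and can have a strictly larger $p$-value exponent than every pooled rank procedure. The construction extends to stratified experiments.

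## 1. Introduction

### 1.1. Distributions of individual treatment effects

An average effect does not reveal how many units a treatment helps. That question concerns the distribution of individual effects (Heckman et al. 1997), which is only partially identified because no unit shows both potential outcomes. The sharp bounds given the two marginal distributions are those of Makarov (1982); see Fan and Park (2010).

### 1.2. Finite population inference for effect quantiles

Caughey et al. (2023) gave confidence limits for effect quantiles whose validity rests on randomization alone, and Su and Li (2024) treated stratified designs. Chen and Li (2024) recognized that these limits predict the effects within one arm. Their Theorem 2 pools the two arms into a band for all units. They left open how the rank transformation should be chosen and whether the band is sharp.

Two recent papers address these questions. Kim et al. (2026) combine a prespecified finite list of rank statistics. Du and Li (2026) show that the Kolmogorov–Smirnov (KS) statistic makes the pooled band asymptotically sharp. Both retain the pooling step. We ask how close a single band can come to the best valid procedure for the data at hand.

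### 1.3. Contributions

We answer this question for monotone procedures, meaning those whose conclusions do not weaken when a treated outcome rises or a control outcome falls.

Theorem 1 gives a simultaneously valid band that matches every such procedure, on every data set, after the change of level stated in the abstract. Theorem 2 shows that no method can achieve a change of smaller order. Corollary 1 adds this guarantee to the band of Chen and Li or of Du and Li, at the cost of multiplying its error bound by $1+1/n$. Proposition 1 shows that no choice of rank statistic in the pooled band gives the guarantee.

Several ingredients are known. Discarding extreme outcomes comes from Caughey et al. (2023), and accounting for how the discarded units split between the arms follows the second method of Chen and Li (2024). Our statistic contains the order-restricted binomial likelihood ratio (Robertson et al. 1988), whose two-sample relatives appear in Behnen and Neuhaus (1989) and Dykstra et al. (1995). That likelihood ratio tests have optimal exponents is a principle of Hoeffding (1965) and Bahadur (1967), and Berk and Jones (1979) used such ratios to gain sensitivity in the tails. Cube-root regret for monotone classes also arises in online prediction (Kotłowski et al. 2016). The new results are the finite-sample oracle inequality for all effect quantiles and its matching lower bound.

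Section 2 fixes notation. Sections 3 and 4 cover completely randomized and stratified experiments. Section 5 works out two examples, and Section 6 concludes. The proofs are in the supplementary material.

## 2. Framework and Notation

### 2.1. Potential outcomes and treatment assignment

Unit $i\in\{1,\dots,n\}$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and effect $\tau_i=Y_i(1)-Y_i(0)$. We call these $n$ pairs the population. In a completely randomized experiment (CRE), a uniformly random set of $n_{\rm t}$ units is treated and the other $n_{\rm c}$ are controls. The observed treated outcomes are $x_1\ge\dots\ge x_{n_{\rm t}}$, and the observed control outcomes are $y_1\ge\dots\ge y_{n_{\rm c}}$.

Put $\rho=n_{\rm t}/n$. We assume $\kappa\le\rho\le1-\kappa$ for some $\kappa\in(0,1/2]$, although the coverage guarantees do not need this. The letter $C$ denotes positive constants that depend only on $\kappa$ and may change from line to line. Write

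$$h(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta),\qquad D(\theta)=\theta\log\frac{\theta}{\rho}+(1-\theta)\log\frac{1-\theta}{1-\rho}.$$

### 2.2. Confidence limits for effect quantiles

Let $\tau_{(1)}\le\dots\le\tau_{(n)}$ be the sorted effects, and let $n(c)=\#\{i:\tau_i>c\}$. A *limit* for $\tau_{(k)}$ is a function $L$ of the data with values in $[-\infty,\infty]$. Its *error level* is the supremum of $\mathbb P(L>\tau_{(k)})$ over all populations. Upper limits are obtained by changing the signs of the outcomes, so we discuss only lower limits.

A limit is *monotone* if it depends only on the $x_i$ and $y_j$, is nondecreasing in each $x_i$, and is nonincreasing in each $y_j$. For the observed data, define

$$p^*_{k,c}=\inf\{\text{error level of }L:\ L\text{ is a monotone limit for }\tau_{(k)}\text{ and }L>c\text{ on these data}\}.$$

This is the smallest $p$-value against $\tau_{(k)}\le c$ that an analyst could report by choosing a monotone procedure in hindsight. It is a benchmark and is not itself a valid $p$-value.

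Some restriction such as monotonicity is necessary. A limit equal to $+\infty$ on one labelled data set and $-\infty$ on all others has error level $1/\binom{n}{n_{\rm t}}$, whatever that data set looks like.

For a binary sequence $w$, let $S_t(w)=w_1+\dots+w_t$. Write $w'\succeq w$ if the two sequences have the same length and sum and $S_t(w')\ge S_t(w)$ for all $t$. Equivalently, whenever the $i$th one precedes the $j$th zero in $w$, it does so in $w'$. A function is *increasing* if it is nondecreasing in this order.

## 3. Completely randomized experiments

### 3.1. Review of Chen and Li's approach and its limitations

Consider the hypothesis that at most $a$ treated units have effects above $c$. Chen and Li move the $a$ largest treated outcomes to $-\infty$, subtract $c$ from the other treated outcomes, and list the treatment labels in decreasing order of outcome. An increasing statistic of this sequence is then referred to its randomization distribution. They use rank score statistics; Kim et al. and Du and Li use other increasing statistics.

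Test inversion gives $n_{\rm t}$ prediction limits for the treated units, and the symmetric construction gives $n_{\rm c}$ for the controls. Theorem 2 of Chen and Li states that if each set has simultaneous error at most $\alpha$, then the pooled and sorted limits bound all $\tau_{(k)}$ from below with probability at least $1-2\alpha$.

These limits are monotone. Ties between the arms occur at only finitely many $c$, so tie-breaking does not affect the endpoints. At every other $c$, raising a treated outcome or lowering a control outcome can only reduce the $p$-values, and sorting preserves monotonicity. The limits from Chen and Li's second method, which adds a hypergeometric correction to the $p$-value, are monotone for the same reason.

The approach has two limitations. A given statistic favours particular parts of the outcome distributions. Also, each arm must supply significant evidence separately. We remove both.

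### 3.2. A likelihood ratio band

For $w\in\{0,1\}^k$, define

$$\Lambda(w)=\sup_{1>\theta_1\ge\dots\ge\theta_k>0}\ \sum_{t=1}^k\Big\{w_t\log\frac{\theta_t}{\rho}+(1-w_t)\log\frac{1-\theta_t}{1-\rho}\Big\}=\sum_{t=1}^kD(\hat\theta_t).\tag{1}$$

Here $\hat\theta_1\ge\dots\ge\hat\theta_k$ is the antitonic regression of $w$, that is, the sequence of slopes of the least concave majorant of $t\mapsto S_t(w)$. The second equality is the standard solution of the ordered binomial likelihood problem (Robertson et al. 1988, Chapter 1). Summation by parts shows that $\Lambda$ is increasing.

Fix $k$ and $c$, and put $m=n-k$. If $\tau_{(k)}\le c$, then at most $m$ units have effects above $c$. We remove $m$ units from the two arms together. For each integer $a$ with $0\le a\le n_{\rm t}$ and $0\le m-a\le n_{\rm c}$:

1. Discard the $a$ largest treated outcomes and the $m-a$ smallest control outcomes.
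2. Subtract $c$ from the remaining treated outcomes.
3. List the $k$ remaining numbers in decreasing order, placing controls first in ties, and let $w^a(c)\in\{0,1\}^k$ record their treatment labels.

Our statistic is

$$T_{k,c}=\min_a\big\{mD(a/m)+\Lambda(w^a(c))\big\},\tag{2}$$

where the first term is zero if $m=0$. That term measures imbalance among the discarded units, and the second measures the remaining tendency of treated units to rank high.

Let $W$ be uniform on the binary sequences of length $n$ with $n_{\rm t}$ ones, and let $A=n_{\rm t}-S_k(W)$. Put

$$T_k^*=mD(A/m)+\Lambda(W_1,\dots,W_k),\qquad G_k(u)=\mathbb P(T^*_k\ge u).$$

The function $G_k$ is determined by the design. Define

$$\hat p_{k,c}=G_k(T_{k,c}),\qquad \hat L_k^\alpha=\inf\{c:\hat p_{k,c}>\alpha/n\}.$$

As a function of $c$, $\hat p_{k,c}$ is a nondecreasing, right-continuous step function.

**Theorem 1.** Consider the CRE and any $\alpha\in(0,1)$.

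(a) For every population, $\mathbb P(\tau_{(k)}\ge\hat L^\alpha_k\text{ for all }1\le k\le n)\ge1-\alpha$.

(b) For every data set, every $k$ and $c$, and every $\epsilon\in(0,1)$,

$$p^*_{k,c}\le\hat p_{k,c}\qquad\text{and}\qquad n\,\hat p_{k,c}\le n^{C/\sqrt\epsilon}\,(p^*_{k,c})^{1-\epsilon}.$$

(c) Let $L$ be any monotone limit for $\tau_{(k)}$, with error level $\alpha'$. If $n^{C/\sqrt\epsilon}(\alpha')^{1-\epsilon}\le\alpha$ for some $\epsilon\in(0,1)$, then $\hat L^\alpha_k\ge L$ on every data set.

Part (c) holds for all competitors at once. It therefore covers Chen and Li's band with the rank transformation chosen in hindsight, separately for each quantile.

Part (b) can be restated on the logarithmic scale. If $u=\log(1/p^*_{k,c})>\log n$, the choice $\epsilon=(u^{-1}\log n)^{2/3}$ gives

$$\log\frac1{n\hat p_{k,c}}\ \ge\ u-Cu^{1/3}(\log n)^{2/3}.$$

Thus $\log(n\hat p_{k,c})/\log p^*_{k,c}\to1$ along any sequence of data sets on which $p^*_{k,c}$ decays faster than every power of $n$. In this sense the band is Bahadur efficient relative to all monotone procedures, even after adjustment for simultaneous inference. No model for the potential outcomes is involved.

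**Remark 1.** For each $a$, (1) is computed in linear time by pooling adjacent violators. The limit $\hat L_k^\alpha$ is found by bisection over the differences $x_i-y_j$. Simulating $G_k$ can be avoided: Theorem 1 remains true when $G_k$ is replaced by the explicit bound (A2) below, minimized over $\epsilon$.

### 3.3. The price of adaptation

Theorem 1(c) compares limits at different error levels. The next result shows that this cannot be avoided, even for one quantile and even by procedures that are not monotone.

**Theorem 2.** There are positive constants $c_0,\epsilon_0,n_0$, depending only on $\kappa$, such that the following hold whenever $n\ge n_0$ and $2\sqrt n\le k\le n$.

(a) Suppose a limit for $\tau_{(k)}$ is, on every data set, at least as large as every monotone limit of error level at most $n^{-c_0}$. Then its own error level is at least $1-n^{-c_0}$.

(b) Let $n^{-1/6}\le\epsilon\le\epsilon_0$ and $K\ge1$. For each $\alpha\in(0,1)$, let $\tilde L^\alpha$ be a limit for $\tau_{(k)}$ with error level at most $\alpha$. Suppose that $\tilde L^\alpha\ge L$ on every data set whenever $L$ is monotone and its error level $\alpha'$ satisfies $K(\alpha')^{1-\epsilon}\le\alpha$. Then $K\ge n^{c_0/\sqrt\epsilon}$.

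By (a), a polynomial factor is necessary already at conventional levels. By (b), the order $\epsilon^{-1/2}$ of the exponent in Theorem 1 is optimal.

### 3.4. A comparison with existing bands

The new band need not be tighter than a given band at the same nominal level. It can, however, be added to that band at almost no cost.

**Corollary 1.** Let $L_1^0,\dots,L_n^0$ be any prespecified band with simultaneous error at most $\alpha$, such as that of Chen and Li or of Du and Li with error $\alpha/2$ in each arm. The band $\max\{L_k^0,\hat L_k^{\alpha/n}\}$ is never below $L_k^0$, has simultaneous error at most $(1+1/n)\alpha$, and satisfies Theorem 1(c) with $C+1$ in place of $C$.

We next give a guarantee at a fixed level. The band yields the lower confidence bound

$$\hat n(c)=\max\{n-k+1:\hat L_k^\alpha>c\}$$

for $n(c)$, with $\max\emptyset=0$. Let $\hat F_{\rm t}$ and $\hat F_{\rm c}$ be the empirical distribution functions of the two arms. Let $r_c(y)$ be the smaller of the following two counts: how many of the numbers $x_i-c$ and $y_j$ exceed $y$, and how many do not.

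**Corollary 2.** On every data set and for every $c$,

$$\hat n(c)\ge\max_y\Big[n\{\hat F_{\rm c}(y)-\hat F_{\rm t}(y+c)\}-C\sqrt{r_c(y)\log(n/\alpha)}\Big].$$

Without its last term, the right side is $n$ times the plug-in Makarov bound. Since $r_c(y)\le n$, the bound $\hat n(c)/n$ falls short of the plug-in bound by at most $C\sqrt{\log(n/\alpha)/n}$, uniformly in $c$. So the band is asymptotically sharp. The margin for $\hat n(c)$ shrinks in the tails, whereas the KS margin is of order $\sqrt n$ everywhere. In the centre the KS margin is smaller than this guarantee by a factor of order $\sqrt{\log n}$, and Corollary 1 retains that advantage.

## 4. Stratified randomized experiments

Suppose independent CREs are run in $B$ strata of sizes $n_1,\dots,n_B$, each with treated fraction in $[\kappa,1-\kappa]$. A limit is now called monotone if it depends only on the sorted outcomes in each arm of each stratum, in the same directions as before.

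Let $T^{(s)}_{k_s,c}$ and $T^{*(s)}_{k_s}$ be the quantities of Section 3.2 for stratum $s$, both zero if $k_s=0$. Define

$$T_{k,c}=\min\sum_sT^{(s)}_{k_s,c},\qquad G_k(u)=\max\,\mathbb P\Big(\sum_sT^{*(s)}_{k_s}\ge u\Big).$$

Both extrema are over integers $0\le k_s\le n_s$ with sum $k$, and the $T^{*(s)}_{k_s}$ are independent. Define $\hat p_{k,c}$ and $\hat L^\alpha_k$ as before.

**Theorem 3.** In the stratified experiment, Theorem 1 holds with $n^{C/\sqrt\epsilon}$ replaced by $(\prod_sn_s)^{C/\sqrt\epsilon}$.

The competitors include every choice of scores and stratum weights in Chen and Li's Theorem 6. Since $\sum_s\log n_s\le B\log(n/B)$, the band loses nothing in the exponential rate of the $p$-value whenever the average stratum size diverges.

## 5. Illustration

### 5.1. Separated outcomes

The first example isolates the loss from pooling.

**Proposition 1.** Let $n_{\rm t}=n_{\rm c}=n/2$, $\min_iY_i(1)-c>\max_iY_i(0)$, and $(n-k)/n\to\xi\in(0,1)$. For a given method, let $\alpha_n$ be the infimum of the nominal error rates at which its limit for $\tau_{(k)}$ exceeds $c$.

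(a) For the new band, $-n^{-1}\log\alpha_n\to(1-\xi)\log2$.

(b) For the pooled band with any sequence of increasing rank statistics, and for Chen and Li's second method,

$$\limsup\,(-n^{-1}\log\alpha_n)\le\log2-\frac{1+\xi}{2}\,h\Big(\frac{\xi}{1+\xi}\Big)<(1-\xi)\log2.$$

(c) For the pooled KS band, $\limsup\,(-n^{-1}\log\alpha_n)\le\log2-h(\xi/2)$.

These exponents take the following values.

| $\xi$ | New band | Any pooled rank band, at most | Pooled KS band, at most |
|---|---|---|---|
| 1/4 | 0.520 | 0.380 | 0.316 |
| 1/2 | 0.347 | 0.216 | 0.131 |
| 3/4 | 0.173 | 0.096 | 0.032 |

Hence no choice of rank statistic gives the pooled band the property in Theorem 1(c).

### 5.2. Rare large effects

The second example is at a fixed level $\alpha$. Suppose the $Y_i(0)$ are distinct, $r$ units have $Y_i(1)>\max_jY_j(0)$, and the others have no effect. Let $r/\log n\to\infty$ and $r/\sqrt n\to0$.

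Apply Corollary 2 with $c=0$ and $y=\max_jY_j(0)$. The number of outcomes above $y$ is hypergeometric with mean $\rho r$, and all of them are treated. Therefore $\hat n(0)\ge\{1-o_{\mathbb P}(1)\}r$, so the band accounts for almost all of the $n(0)=r$ units that benefit.

Now take the pooled band with the KS statistic, or with a Stephenson statistic of fixed order. The observed label sequence arises from the uniform sequence ordered by the $Y_i(0)$ by moving at most $r$ entries. This changes the standardized statistic by $O(r/\sqrt n)=o(1)$, and the null limit law is continuous. So the probability that this band certifies even one positive effect is at most its nominal error rate plus $o(1)$.

## 6. Conclusion and discussion

One simultaneous band can compete with all monotone limits for effect quantiles, and the necessary change in error level has the form $n^{\Theta(1/\sqrt\epsilon)}(\alpha')^{1-\epsilon}$.

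The constant $C$ from our proof is large. It does not enter the procedure, but it makes the oracle inequality numerically weak in small experiments, and we report no simulations. For such experiments, Corollary 1 is the safer way to use the band. The best constant remains open, as does the corresponding theory for many small strata or hidden bias.

# Supplementary Material

## A1. Technical lemmas

### A1.1. Two comparisons

**Lemma A1.** Suppose $\tau_{(k)}\le c$, and fix a set $\mathcal U$ of $k$ units with effects at most $c$. List these units in decreasing order of $Y_i(0)$, with a fixed rule for ties, followed by the other units. Let $W$ record the assignments in this order, and let $A=n_{\rm t}-S_k(W)$. Then $W$ is uniform, and $(W_1,\dots,W_k)\succeq w^A(c)$.

*Proof.* Uniformity holds because the ordering does not depend on the assignment. Exactly $A$ treated units lie outside $\mathcal U$. So among treated units in $\mathcal U$, the $i$th largest $Y(0)$ is at least $x_{A+i}-c$. Among controls in $\mathcal U$, the $j$th largest $Y(0)$ is at most $y_j$.

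If the $i$th one precedes the $j$th zero in $w^A(c)$, then $x_{A+i}-c>y_j$. Hence the same precedence holds in $(W_1,\dots,W_k)$. ∎

Let $\mathcal N(w)=\#\{w':w'\succeq w\}$.

**Lemma A2.** For every data set and every feasible $a$,

$$p^*_{k,c}\ge\binom ma\,\mathcal N(w^a(c))\Big/\binom n{n_{\rm t}}.$$

*Proof.* Let $L$ be monotone with $L>c$ on these data. Let $\zeta_1\ge\dots\ge\zeta_k$ be the numbers listed in forming $w^a(c)$. Construct a population in which unit $t\le k$ has $Y_t(0)=\zeta_t$ and $Y_t(1)=\zeta_t+c$. Give each of the other $m$ units a treatment outcome above all $x_i$ and a control outcome below all $y_j$. Then $\tau_{(k)}\le c$.

Consider an assignment that treats $a$ of the last $m$ units and assigns the first $k$ according to some $w'\succeq w^a(c)$. In $w'$ the $i$th one occurs no later, and the $j$th zero no earlier, than in $w^a(c)$. So the resulting sorted treated outcomes are coordinatewise at least the $x_i$, and the sorted control outcomes are at most the $y_j$. Monotonicity gives $L>c\ge\tau_{(k)}$. There are $\binom ma\mathcal N(w^a(c))$ such assignments. ∎

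### A1.2. Exponential moments

The next identity is classical (Sparre Andersen 1954; Spitzer 1956; Abramson and Pitman 2011). We include a proof of the form we need. The notation $[z^N]$ extracts the coefficient of $z^N$.

**Lemma A3.** Let $W_1,W_2,\dots$ be i.i.d. on $[0,1]$, and let $\bar W_\ell$ be the mean of the first $\ell$. For continuous $g$, put $\mu_\ell=\mathbb Ee^{\ell g(\bar W_\ell)}$. If $\hat\theta$ is the antitonic regression of $W_1,\dots,W_N$, then

$$\mathbb E\exp\Big\{\sum_{t=1}^Ng(\hat\theta_t)\Big\}=[z^N]\exp\Big(\sum_{\ell\ge1}\frac{\mu_\ell z^\ell}{\ell}\Big).$$

*Proof.* First let the $W_t$ have a continuous law. Almost surely there is exactly one partition of $1,\dots,N$ into consecutive blocks such that the walk stays below its chord on each block and the block means decrease. These chords form the concave majorant.

For a block of length $\ell$, exactly one cyclic shift stays below its chord, namely the shift starting at the maximum of the centred partial sums. Shifts preserve the law and the mean. So the expectation of $e^{\ell g(\bar W_\ell)}$ restricted to this event is $\mu_\ell/\ell$.

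Blocks are independent. When we sum over all length sequences with $J$ blocks, the requirement of decreasing means contributes $1/J!$ by symmetry. The expectation therefore equals

$$\sum_J\frac1{J!}\sum_{\ell_1+\dots+\ell_J=N}\ \prod_{j=1}^J\frac{\mu_{\ell_j}}{\ell_j},$$

which is the stated coefficient.

For a general law, replace $W_t$ by $(1-\lambda)W_t+\lambda U_t$ with independent uniform $U_t$, and let $\lambda\to0$. Antitonic regression is continuous, so bounded convergence applies. ∎

Put $q_{\ell j}=\binom\ell je^{-\ell h(j/\ell)}$, so that $\mathbb P\{\mathrm{Bin}(\ell,\rho)=j\}=q_{\ell j}e^{-\ell D(j/\ell)}$. We have $q_{\ell0}=q_{\ell\ell}=1$, and Stirling's bounds give

$$(2\ell)^{-1/2}\le q_{\ell j}\le\Big\{\frac{\ell}{j(\ell-j)}\Big\}^{1/2}\qquad(0<j<\ell).\tag{A1}$$

We also use $2(\theta-\rho)^2\le D(\theta)\le(\theta-\rho)^2/\{\rho(1-\rho)\}$.

**Lemma A4.** For $\epsilon\in(0,1)$, $\ \mathbb Ee^{(1-\epsilon)T_k^*}\le n^{C/\sqrt\epsilon}$.

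*Proof.* Apply Lemma A3 to Bernoulli$(\rho)$ variables with $g=(1-\epsilon)D$. Then

$$\mu_\ell=\sum_jq_{\ell j}e^{-\epsilon\ell D(j/\ell)}.$$

The terms with $|j/\ell-\rho|\le\kappa/2$ sum to at most $C\ell^{-1/2}\sum_je^{-2\epsilon(j-\ell\rho)^2/\ell}\le C/\sqrt\epsilon$. Since $\sum_jq_{\ell j}\le C\sqrt\ell$, the other terms sum to at most $C\sqrt\ell\,e^{-\epsilon\ell\kappa^2/2}\le C/\sqrt\epsilon$. Thus $\mu_\ell\le\mu:=C/\sqrt\epsilon$ for all $\ell$.

Let $\gamma_k$ be the coefficient in Lemma A3 with $N=k$. It is at most $[z^k](1-z)^{-\mu}$. Evaluating this series at $z=n/(n+1)$ gives $\gamma_k\le e(n+1)^\mu$.

A uniform $W$ is an i.i.d. Bernoulli$(\rho)$ sequence conditioned on having $n_{\rm t}$ ones. By (A1), that event has probability at least $(2n)^{-1/2}$. Before conditioning, the first $k$ and last $m$ entries are independent. Hence, with $\mu_0=1$,

$$\mathbb Ee^{(1-\epsilon)T_k^*}\le\sqrt{2n}\,\mu_m\gamma_k\le n^{C/\sqrt\epsilon}.\qquad∎$$

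Markov's inequality now gives

$$G_k(u)\le\sqrt{2n}\,\mu_m\gamma_k\,e^{-(1-\epsilon)u}\le n^{C/\sqrt\epsilon}e^{-(1-\epsilon)u}.\tag{A2}$$

The middle expression is computable from $\gamma_0=1$ and $k\gamma_k=\sum_{\ell=1}^k\mu_\ell\gamma_{k-\ell}$.

### A1.3. Counting dominating sequences

**Lemma A5.** Let $X$ be a sum of independent centred Bernoulli variables with variance $s^2\ge1$. Then $\mathbb P(X\ge s/8)\ge1/64$ and $\mathbb P(X\le-s/8)\ge1/64$.

*Proof.* We have $\mathbb EX^4\le3s^4+s^2\le4s^4$. Hölder's inequality gives $\mathbb E|X|\ge s^3/(\mathbb EX^4)^{1/2}\ge s/2$. Therefore

$$s/4\le\mathbb E\max(X,0)\le s/8+s\,\mathbb P(X\ge s/8)^{1/2}.$$

The same argument applies to $-X$. ∎

The following estimate is the main step. We steer a random sequence through a narrow corridor above the concave majorant, in the spirit of small deviation arguments (Mogul'skii 1974).

**Lemma A6.** Let $w\in\{0,1\}^k$ with $k\le n$, and let $\theta$ be its antitonic regression. For every $\epsilon\in(0,1)$,

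$$\log\mathcal N(w)\ge\sum_{t=1}^kh(\theta_t)-\epsilon\Lambda(w)-\frac{C\log n}{\sqrt\epsilon}.$$

*Proof.* Put

$$\bar S_t=\sum_{i\le t}\theta_i,\qquad\sigma_t^2=\theta_t(1-\theta_t),\qquad v_t=\sum_{i\le t}\sigma_i^2,\qquad V=v_k.$$

Then $\bar S_t\ge S_t(w)$, with equality at $t=k$. Each $\theta_t$ is an average of at most $n$ binary numbers, so it lies in $\{0,1\}\cup[1/n,1-1/n]$. Consequently

$$h(\theta_t)\le2\sigma_t^2\log(en).\tag{A3}$$

If $V\le400$, the claim follows from (A3) and $\mathcal N(w)\ge1$. Assume $V>400$.

*Step 1: blocks.* Set

$$\eta=\sqrt\epsilon/500,\qquad\omega(v)=\{1+\eta\min(v,V-v)\}^{1/2}.$$

Let $t_0$ be the first $t$ with $v_t\ge100$. Given $t_j$, write $\omega_j=\omega(v_{t_j})$. If $V-v_{t_j}\le200$, stop and put $J=j$. Otherwise let $t_{j+1}$ be the first $t$ with $v_t\ge v_{t_j}+\omega_j^2$.

In the latter case $\omega_j^2+1/4\le(V-v_{t_j})/2$, so $t_{j+1}$ exists. It also follows that $100<V-v_{t_J}\le200$. Moreover, $\omega_0,\omega_J\le1.2$.

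The variance $s_j^2=v_{t_{j+1}}-v_{t_j}$ of block $j$ lies in $[\omega_j^2,\frac54\omega_j^2]$. Since $\omega^2$ is $\eta$-Lipschitz,

$$|\omega(v_t)/\omega_j-1|\le1/400\qquad(t_j\le t\le t_{j+1}).\tag{A4}$$

Write $\sum'$ for summation over $t_0<t\le t_J$, and put $\Sigma=\sum'\sigma_t^2/\omega(v_t)^2$. Then

$$\Sigma\le2\int_0^V\frac{dv}{\omega(v)^2}\le\frac{4\log n}{\eta},\qquad J\le\sum_j\frac{s_j^2}{\omega_j^2}\le2\Sigma.\tag{A5}$$

*Step 2: a random dominating sequence.* Choose an integer $r$ with $r-\bar S_{t_0}\in[14\omega_0,44\omega_0]$. Since $t_0-\bar S_{t_0}\ge v_{t_0}\ge100$, we have $r\le t_0$. Begin $w'$ with $r$ ones followed by $t_0-r$ zeros. Then $S_t(w')=\min(t,r)\ge S_t(w)$ for $t\le t_0$.

For $t_0<t\le t_J$, draw $w'_t$ independently from Bernoulli$(\theta_t)$. Put $M_t=S_t(w')-\bar S_t$. Call block $j$ *successful* if both of the following hold:

- $|M_t-M_{t_j}|\le12s_j$ throughout the block.
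- The increment $M_{t_{j+1}}-M_{t_j}$ is at least $s_j/8$ when $M_{t_j}\le29\omega_j$, and at most $-s_j/8$ otherwise.

By Lemma A5 and Kolmogorov's maximal inequality, the conditional probability of success given the past is at least $1/64-1/144>1/120$.

Suppose $M_{t_j}\in[14\omega_j,44\omega_j]$ and block $j$ is successful. Since $12s_j\le14\omega_j$, we have $0\le M_t\le58\omega_j$ in the block. By (A4),

$$M_{t_{j+1}}\in[14.125\,\omega_j,\ 43.875\,\omega_j]\subset[14\omega_{j+1},44\omega_{j+1}].$$

So with probability at least $120^{-J}$ all blocks are successful, and then

$$0\le M_t\le60\,\omega(v_t)\qquad(t_0\le t\le t_J).\tag{A6}$$

On this event $S_{t_J}(w')\le\bar S_{t_J}+44\omega_J\le S_k(w)$, because $S_k(w)-\bar S_{t_J}\ge V-v_{t_J}>100$. Complete $w'$ by adding ones until its sum is $S_k(w)$, and then zeros. For $t\ge t_J$,

$$S_t(w')=\min\{S_{t_J}(w')+t-t_J,\ S_k(w)\}\ge S_t(w).$$

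Thus every successful draw yields a distinct $w'\succeq w$.

*Step 3: the probability of one successful draw.* For $t_0<t\le t_J$ we have $0<v_t<V$. Since $\theta$ is nonincreasing, this forces $0<\theta_t<1$. Put $\beta_t=\operatorname{logit}\theta_t-\operatorname{logit}\rho$. This sequence is nonincreasing, and $|\beta_t|\le2\log n$. The log probability of a draw is

$$-\sum{}'h(\theta_t)+\sum{}'\beta_t(M_t-M_{t-1})+(M_{t_J}-M_{t_0})\operatorname{logit}\rho.$$

For a successful draw, the last term is at most $C\log n$. Apply summation by parts to $M_t-60\omega(v_t)$, which is nonpositive by (A6) and bounded at $t_0$ and $t_J$. This gives

$$\sum{}'\beta_t(M_t-M_{t-1})\le C\log n+60\sum{}'\beta_t\{\omega(v_t)-\omega(v_{t-1})\}\le C\log n+60\eta\sum{}'\frac{|\beta_t|\sigma_t^2}{\omega(v_t)}.$$

There is a constant $C_1$, depending only on $\kappa$, with $\sigma_t^2\beta_t^2\le C_1D(\theta_t)$. Indeed, the logit is Lipschitz on $[\kappa/2,1-\kappa/2]$. Outside that interval, $\sigma_t^2\beta_t^2$ is bounded and $D(\theta_t)\ge\kappa^2/2$. By the arithmetic–geometric mean inequality,

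$$60\eta\sum{}'\frac{|\beta_t|\sigma_t^2}{\omega(v_t)}\le\frac{\epsilon}{C_1}\sum{}'\sigma_t^2\beta_t^2+\frac{900C_1\eta^2}{\epsilon}\Sigma\le\epsilon\Lambda(w)+C\Sigma.$$

Each successful draw therefore has probability at most

$$\exp\Big\{-\sum{}'h(\theta_t)+\epsilon\Lambda(w)+C\Sigma+C\log n\Big\}.$$

Together the successful draws have probability at least $120^{-J}$, which gives a lower bound on their number. By (A3), the entropy terms omitted from $\sum'$ total at most $C\log n$. The claim now follows from (A5). ∎

## A2. Proofs of theorems and corollaries

### A2.1. Proof of Theorem 1

(a) Apply Lemma A1 with $c=\tau_{(k)}$. Since $\Lambda$ is increasing, $T_{k,\tau_{(k)}}\le T_k^*$, where $T_k^*$ is computed from the uniform sequence in that lemma. Hence

$$\mathbb P(\hat p_{k,\tau_{(k)}}\le\lambda)\le\mathbb P\{G_k(T_k^*)\le\lambda\}\le\lambda\qquad(0\le\lambda\le1).\tag{A7}$$

The event $\hat L_k^\alpha>\tau_{(k)}$ implies $\hat p_{k,\tau_{(k)}}\le\alpha/n$. A union bound over $k$ proves (a).

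(b) For fixed $\lambda$, the limit $\inf\{c':\hat p_{k,c'}>\lambda\}$ is monotone, and by (A7) its error level is at most $\lambda$. When $\lambda$ equals the observed $\hat p_{k,c}$, this limit exceeds $c$ by right-continuity. Thus $p^*_{k,c}\le\hat p_{k,c}$.

For the second inequality, let $a$ attain the minimum in (2), and let $\theta$ be the antitonic regression of $w^a(c)$. Since $a+\sum_t\theta_t=n_{\rm t}$,

$$T_{k,c}=nh(\rho)-mh(a/m)-\sum_th(\theta_t).$$

We have $\binom ma\ge e^{mh(a/m)}/(m+1)$, $\binom n{n_{\rm t}}\le e^{nh(\rho)}$, and $\Lambda(w^a(c))\le T_{k,c}$. Lemmas A2 and A6 therefore give

$$p^*_{k,c}\ge\binom ma\mathcal N(w^a(c))\Big/\binom n{n_{\rm t}}\ge n^{-C/\sqrt\epsilon}e^{-(1+\epsilon)T_{k,c}}.\tag{A8}$$

Combining (A8) with (A2),

$$n\hat p_{k,c}\le n^{C/\sqrt\epsilon}(p^*_{k,c})^{(1-\epsilon)/(1+\epsilon)}\le n^{C/\sqrt\epsilon}(p^*_{k,c})^{1-2\epsilon}.$$

Replacing $\epsilon$ by $\epsilon/2$ proves (b).

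(c) For every $c<L$ we have $p^*_{k,c}\le\alpha'$, so $n\hat p_{k,c}\le\alpha$ by (b). Hence $\hat L_k^\alpha\ge L$. ∎

### A2.2. Proof of Theorem 2

Let $N=\lfloor\sqrt n\rfloor$, so that $2N\le k$. Take $n$ large, depending only on $\kappa$.

Consider any binary pattern on at most $2N$ fixed positions. The ratio of its probability under the CRE to its probability under i.i.d. Bernoulli$(\rho)$ sampling lies between $\{1-2N/(\kappa n)\}^{2N}$ and $(1-2N/n)^{-2N}$. So the two laws are within a factor $C$ of each other on these positions.

*Step 1: a family of competitors.* Put $\psi(\beta)=\log(1-\rho+\rho e^\beta)$. For $w\in\{0,1\}^k$, let $R(w)$ be the number of zeros at the end of $w$, capped at $N$. Given $\kappa/2\ge\beta_1\ge\dots\ge\beta_N\ge0$ and $u\ge0$, define

$$f_\beta(w)=\sum_{t\le N}\{\beta_tw_t-\psi(\beta_t)\}+\frac\kappa2R(w),\qquad L_{\beta,u}=\inf\Big\{c:\min_af_\beta(w^a(c))<u\Big\}.$$

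The function $f_\beta$ is increasing, so $L_{\beta,u}$ is monotone. Under Bernoulli sampling,

$$\mathbb Ee^{f_\beta}=\mathbb Ee^{\kappa R/2}\le\sum_{r\ge0}e^{\kappa r/2}(1-\rho)^r\le C.$$

The function $f_\beta$ involves only $2N$ positions. By Lemma A1 and Markov's inequality, $L_{\beta,u}$ has error level at most $Ce^{-u}$.

*Step 2: a population on which some competitor errs.* Let $Y_t(1)=Y_t(0)=-t$ for $t\le k$. Give the other $m$ units $Y(1)=1$ and $Y(0)=-n-1$. Then $\tau_{(k)}=0$. Let $w$ be the assignment of the first $k$ units, and let $A$ be the number treated among the others. Define

$$g(\theta)=\max_{0\le\beta\le\kappa/2}\{\beta\theta-\psi(\beta)\},\qquad\Lambda_0=\sum_{t\le N}g(\hat\theta_t),$$

where $\hat\theta$ is the antitonic regression of $w_1,\dots,w_N$. The function $g$ is continuous, nonnegative and nondecreasing. It equals $D$ on $[\rho,\rho+\delta]$, where $\delta=\kappa^2/8$.

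Let $\beta_t$ be the maximizer defining $g(\hat\theta_t)$. These numbers are nonincreasing and constant on the regression blocks. Hence $\sum_{t\le N}\{\beta_tw_t-\psi(\beta_t)\}=\Lambda_0$.

Fix $c\in[0,1)$. We claim that $f_\beta(w^a(c))\ge\Lambda_0$ for every feasible $a$.

- If $a=A-d$ with $d\ge0$, then $w^a(c)$ arises from $w$ by deleting its last $d$ zeros and prefixing $d$ ones. No partial sum decreases, so the claim holds.
- If $a=A+d$ with $d>0$, then $w^a(c)$ arises by deleting the first $d$ ones and appending $d$ zeros. Each of the first $N$ partial sums drops by at most $\min(d,N)$. By summation by parts, the first term of $f_\beta$ drops by at most $\frac\kappa2\min(d,N)$. The second term is at least this large.

Consequently,

$$\Lambda_0\ge u\quad\Longrightarrow\quad\text{some monotone limit of error level at most }Ce^{-u}\text{ exceeds }\tau_{(k)}.\tag{A9}$$

*Step 3: part (a).* Under Bernoulli sampling, $\mathbb Ee^{-\ell g(\bar W_\ell)}\le1-c_1$ for all $\ell$, where $c_1\in(0,1)$ depends only on $\kappa$. To see this, consider two cases.

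- If $\ell\ge2/\kappa$, Lemma A5 shows that with probability at least $1/64$ we have $\bar W_\ell-\rho\ge\{\kappa/(128\ell)\}^{1/2}$. On that event, $\ell g(\bar W_\ell)\ge2\min(\delta^2,\kappa/128)$.
- If $\ell<2/\kappa$, then with probability at least $\kappa^{2/\kappa}$ we have $\bar W_\ell=1$, and $g(1)\ge2\delta^2$.

Apply Lemma A3 to $-g$ and compare the two laws. Under the CRE,

$$\mathbb Ee^{-\Lambda_0}\le C\,[z^N](1-z)^{-(1-c_1)}=C\prod_{t\le N}\Big(1-\frac{c_1}t\Big)\le CN^{-c_1}.$$

Take $u=(c_1/2)\log N$. Then $\mathbb P(\Lambda_0<u)\le CN^{-c_1/2}$, and the error level in (A9) is also at most $CN^{-c_1/2}$. Both are at most $n^{-c_1/5}$ for large $n$. This proves (a) for any $c_0\le c_1/5$.

*Step 4: part (b).* By (A9), the assumed domination, and the validity of $\tilde L^\alpha$,

$$\mathbb P(\Lambda_0\ge u)\le CKe^{-(1-\epsilon)u}\qquad(u\ge0).$$

The bound is trivial when its right side is at least one. Integrating it gives

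$$\mathbb Ee^{(1-2\epsilon)\Lambda_0}\le CK/\epsilon.\tag{A10}$$

For a lower bound, apply Lemma A3 to $(1-2\epsilon)g$. Every $\mu_\ell$ is at least one. If $\ell\ge1/\epsilon$, retain the binomial terms with $0\le j-\ell\rho\le\delta\sqrt{\ell/\epsilon}$. For these terms $g(j/\ell)=D(j/\ell)$ and $2\epsilon\ell D(j/\ell)\le1$. For small $\epsilon_0$ there are at least $(\delta/2)\sqrt{\ell/\epsilon}$ of them, and by (A1) each contributes at least $e^{-1}(2\ell)^{-1/2}$. Hence, for small $\epsilon_0$,

$$\mu_\ell\ge\frac{\delta}{8\sqrt\epsilon}\ge1+\nu,\qquad\text{where }\nu=\frac{\delta}{16\sqrt\epsilon}.$$

Let $I$ be the set of integers in $[n^{1/6},n^{1/3}]$, all of which are at least $1/\epsilon$. The coefficient in Lemma A3 is at least

$$[z^N]\frac1{1-z}\exp\Big(\nu\sum_{\ell\in I}\frac{z^\ell}\ell\Big)=\exp\Big(\nu\sum_{\ell\in I}\frac1\ell\Big)\,\mathbb P\Big(\sum_{\ell\in I}\ell P_\ell\le N\Big),$$

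where the $P_\ell$ are independent Poisson variables with means $\nu/\ell$.

The sum $\sum_{\ell\in I}\ell P_\ell$ has mean $\nu|I|\le n^{5/12}\le N/2$, so the probability is at least $1/2$. Also $\sum_{\ell\in I}1/\ell\ge(\log n)/7$. Under the CRE we therefore have $\mathbb Ee^{(1-2\epsilon)\Lambda_0}\ge n^{\nu/7}/C$.

With (A10), this gives $K\ge n^{\nu/7-1/6}/C$. Choose $\epsilon_0$ so that $\nu\ge56$. Then $K\ge n^{\nu/8}$ for large $n$. Taking $c_0=\min(c_1/5,\delta/128)$ completes the proof. ∎

### A2.3. Proofs of Corollaries 1 and 2

Corollary 1 follows from a union bound, Theorem 1 at level $\alpha/n$, and $n\le n^{1/\sqrt\epsilon}$.

For Corollary 2, put $m=\hat n(c)$. Fix $y$, and write $d=n\{\hat F_{\rm c}(y)-\hat F_{\rm t}(y+c)\}$. We may assume $m<d$, so $k=n-m\ge1$. Then $\hat L^\alpha_k\le c$, which implies $\hat p_{k,c}>\alpha/n$. By (A2) with $\epsilon=1/2$,

$$T_{k,c}\le u:=C\log(n/\alpha).$$

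Let $a$ attain the minimum in (2). Then $|a-\rho m|\le\sqrt{mu/2}$. In (1), take $\theta$ equal to the average of the first $t$ labels on those positions and to $\rho$ afterwards, when that average exceeds $\rho$. This shows that

$$S_t(w^a(c))-\rho t\le\sqrt{tu/2}\qquad\text{for all }t.$$

Let $i=\#\{\ell:x_\ell-c>y\}$ and $j=\#\{\ell:y_\ell>y\}$, so that $d=i/\rho-j/(1-\rho)$. The retained numbers above $y$ form an initial segment of length at most $i+j$. It contains at least $i-a$ ones and at most $j$ zeros. Therefore

$$(1-\rho)(i-a)-\rho j\le\sqrt{(i+j)u/2}.$$

Dividing by $\rho(1-\rho)$ gives

$$d\le m+C\sqrt{mu}+C\sqrt{(i+j)u}\le m+C\sqrt{(i+j)u},$$

where the last step uses $m<d\le i/\rho$.

Now switch the arms and change the signs of the outcomes. The same argument, applied to the final segment of $w^a(c)$, gives this inequality with $n-i-j$ in place of $i+j$. ∎

### A2.4. Proof of Theorem 3

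Fix $k$ units with the smallest effects, and let $k_s$ of them lie in stratum $s$. These counts are not random. Applying Lemma A1 in each stratum gives $T_{k,\tau_{(k)}}\le\sum_sT^{*(s)}_{k_s}$, with independent summands. The function $G_k$ bounds the tail of this sum, so (A7) holds. Part (a) and the first inequality in (b) follow as before.

By independence and Lemma A4,

$$G_k(u)\le\Big(\prod_sn_s\Big)^{C/\sqrt\epsilon}e^{-(1-\epsilon)u}.$$

Take the counts $k_s$ and splits $a_s$ that attain $T_{k,c}$, and carry out the construction of Lemma A2 in each stratum. The resulting population has $\tau_{(k)}\le c$, and the numbers of assignments multiply across strata. The second inequality in (A8), applied in each stratum, gives

$$p^*_{k,c}\ge\Big(\prod_sn_s\Big)^{-C/\sqrt\epsilon}e^{-(1+\epsilon)T_{k,c}}.$$

Since every $n_s\ge2$, we have $n\le\prod_sn_s$. The rest follows as for Theorem 1. ∎

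### A2.5. Proof of Proposition 1

Put $m=n-k$ and $a=\lfloor m/2\rfloor$.

(a) In every retained sequence all ones precede all zeros, so $T_{k,c}\ge k\log2$. By (A2), $\hat p_{k,c}\le n^{C/\sqrt\epsilon}2^{-(1-\epsilon)k}$ for every $\epsilon$. Conversely, Lemma A2 gives $\hat p_{k,c}\ge p^*_{k,c}\ge\binom ma/\binom n{n/2}$. Since $\alpha_n=n\hat p_{k,c}$ for large $n$, Stirling's formula proves (a).

(b) If the pooled limit for $\tau_{(k)}$ exceeds $c$, then at least $a+1$ limits from one arm exceed $c$. By symmetry, take the treated arm. The hypothesis that at most $a'$ treated effects exceed $c$ is then rejected for some $a'\ge a$.

The imputed label sequence for this hypothesis consists of $n/2-a'$ ones, then $n/2$ zeros, then $a'$ ones. Every sequence that starts with $n/2-a$ ones dominates it. So for any increasing statistic, the $p$-value is at least

$$\binom{n/2+a}{a}\Big/\binom n{n/2}.\tag{A11}$$

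Chen and Li's second method adds $\mathbb P(A>a')$ to this $p$-value for a prespecified $a'$, where $A$ is the hypergeometric number treated among $m$ units. If $a'\ge a$, then (A11) applies. If $a'<a$, the added term is at least $1/2$ by symmetry.

Stirling's formula applied to (A11) gives the stated exponent. The strict inequality follows from $h(\theta)>2\theta\log2$ for $0<\theta<1/2$.

(c) For the KS statistic, the reflection principle shows that the $p$-value of the imputed sequence is $\binom n{a'}/\binom n{n/2}$. This is at least $\binom na/\binom n{n/2}$, whose exponent is $\log2-h(\xi/2)$. ∎
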